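# Tightness of the Tuan–Apkarian Relaxation of Bilinear Matrix Inequalities: Nonconvex Rank and LMI Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuan and Apkarian relax a Bilinear Matrix Inequality (BMI) problem by multiplying its Linear Matrix Inequality (LMI) constraint by the bounds of a box. We ask by what factor the box must be dilated for the convex hull of the bilinear terms to contain this relaxation. For LMIs with compact feasible set, the worst-case factor is exactly the nonconvex rank $\min\{N_1,N_2\}$, where $N_1,N_2$ are the dimensions of the two groups of variables. For such LMIs of size at most $m$, it is $\min\{k,\sqrt{k\log(2+m/k)}\}$ up to absolute constants, with $k=\min\{N_1,N_2,m^2\}$. The factor also determines, up to a constant per coordinate, the worst-case number of boxes needed to discard a BMI that the convex hull over the doubled box discards at once. The first result answers a question of Bluhm, Jenčová and Nechita on incompatible measurements.

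## 1 Introduction

We are concerned with lower bounds for the BMI problem

$$\min_{x,y}\ \langle c,x\rangle+\langle d,y\rangle: \tag{1}$$

$$F_{00}+\sum_{i=1}^{N_1}x_iF_{i0}+\sum_{j=1}^{N_2}y_jF_{0j}+\sum_{i=1}^{N_1}\sum_{j=1}^{N_2}x_iy_jF_{ij}<0, \tag{2}$$

$$G_0+\sum_{j=1}^{N_2}y_jG_j\le 0, \tag{3}$$

$$x\in M_0, \tag{4}$$

where $M_0\subset R^{N_1}$ is a box, all matrices are real symmetric, and the $G_j$ are of size $m\times m$. Throughout, the feasible set $K$ of (3) is assumed to be compact and to contain more than one point, and boxes have nonempty interior. The number $\min\{N_1,N_2\}$ is called the *nonconvex rank* in [16].

The Branch and Bound (BB) algorithm of Tuan and Apkarian [16] subdivides only $M_0$. On a box $M=[p,q]$, it multiplies (3) by $x_i-p_i$ and by $q_i-x_i$, and replaces $x_iy_j$ by a new variable $w_{ij}$. This gives the $2N_1$ LMIs

$$\begin{aligned}(x_i-p_i)G_0+\sum_j(w_{ij}-p_iy_j)G_j&\le0,\\ (q_i-x_i)G_0+\sum_j(q_iy_j-w_{ij})G_j&\le0,\end{aligned}\qquad i=1,\dots,N_1. \tag{5}$$

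Their solution set $\mathcal R(M)$, in the variables $(x,y,W)$, contains

$$\mathcal H(M)=\mathrm{conv}\{(x,y,xy'):\ x\in M,\ y\in K\}.$$

The set $\mathcal H(M)$ is the best convex substitute for the coupling $W=xy'$, but its natural description takes one copy of (3) for each of the $2^{N_1}$ vertices of $M$. How much is lost by using only $2N_1$ copies?

Let $M[t]$ be the box $M$ dilated by the factor $t$ about its center. We measure the loss by

$$\rho(K)=\min\{t>0:\ \mathcal R(M)\subset\mathcal H(M[t])\}. \tag{6}$$

As we shall see, this number depends on $K$ and $N_1$ but not on $M$. Let $\beta(M)$ and $\eta(M)$ be the infima of (1), subject to the linearized form of (2), over $\mathcal R(M)$ and $\mathcal H(M)$ respectively. Then, whatever the objective and the BMI,

$$\eta(M[\rho(K)])\le\beta(M)\le\eta(M).$$

Several earlier results bear on (6). By a theorem on tensor products of cones [2], $\mathcal R(M)=\mathcal H(M)$ exactly when $N_1=1$ or $K$ is a simplex. When $K$ is a box, (5) is the McCormick relaxation, whose worst gap ratio grows like the square root of the number of variables [8]. When $K$ consists of all positive semidefinite $m\times m$ matrices of trace one, the matrix cube theorem [5] gives $\rho(K)\le\pi\sqrt m/2$, and the order $\sqrt m$ is sharp [10].

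For general $K$, the closest work is that of Bluhm, Jenčová and Nechita [7] and Jenčová [11], where the reciprocal of the dilation factor appears as a compatibility or steering degree. In our notation they prove $\rho(K)\le\min\{N_1,N_2+1\}$. They replace $N_2+1$ by $N_2$ when $y$ is a center of symmetry of $K$, and the tightness of the general bound is left open in [7, Section 2]. These estimates do not involve the size of the LMI.

We show that $\rho(K)$ never exceeds the nonconvex rank, with no symmetry assumption, and that this bound is attained. We then find the worst case for every $N_1,N_2,m$, up to absolute constants. In particular, $\rho(K)=O(m)$ regardless of the number of variables. The order $m$ is attained, so the order $\sqrt m$ of the matrix cube theorem does not extend to general LMIs. Both upper bounds come from writing the loss as a trace and locating the eigenvalues. The second also uses the recently proved Matrix Spencer theorem [1, 4, 12].

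Section 2 treats the nonconvex rank and Section 3 the size of the LMI. Section 4 converts $\rho(K)$ into a count of boxes, and Section 5 evaluates it for two constraints used in [16].

## 2 Dilation factor and nonconvex rank

For $z=(z_0,z_1,\dots,z_{N_2})$ set

$$L(z)=-\sum_{j=0}^{N_2}z_jG_j,\qquad C=\{z:\ L(z)\ge0\}.$$

Since $K$ is compact, the only $z\in C$ with $z_0=0$ is $z=0$. No $z\in C$ has $z_0<0$, for then $z+|z_0|(1,y)$ would vanish for every $y\in K$. Hence $C$ is the closed pointed cone generated by $\{1\}\times K$. In particular $L$ is injective, so that

$$N_2+1\le m(m+1)/2. \tag{7}$$

Let $M$ have center $x^0$ and half-widths $h_i$. We use the coordinates

$$Y=(1,y),\qquad X_i=(x_i,w_{i1},\dots,w_{iN_2}),\qquad U_i=(X_i-x_i^0Y)/h_i,$$

in which (5) reads $Y\pm U_i\in C$.

A *test* consists of linear forms $g_0,\dots,g_{N_1}$ and vectors $Y,U_1,\dots,U_{N_1}\in R^{N_2+1}$ such that

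$$\sum_{i=1}^{N_1}|g_i(z)|\le g_0(z)\quad\text{for all }z\in C, \tag{8}$$

$$Y\pm U_i\in C\quad(i=1,\dots,N_1),\qquad g_0(Y)=1. \tag{9}$$

Its *value* is $\tau=\sum_i g_i(U_i)$. Applying (8) to $(Y+U)/2$ and $(Y-U)/2$ gives

$$Y\pm U\in C\ \Rightarrow\ \sum_{i=1}^{N_1}|g_i(U)|\le g_0(Y). \tag{10}$$

The following duality is a form of the witness characterizations in [7, 11].

**Proposition 1** *The number $\rho(K)$ is the supremum of the values of all tests.*

**Proof** A point lies in the compact convex set $\mathcal H(M[t])$ if and only if every affine function that is nonnegative on this set is nonnegative at the point. Every affine function of $(x,y,W)$ can be written as $tg_0(Y)-\sum_ig_i(U_i)$.

The generators of $\mathcal H(M[t])$ are the points with $y\in K$ and $U_i=t\xi_iY$, $|\xi_i|\le1$. So the function is nonnegative on $\mathcal H(M[t])$ exactly when (8) holds. Therefore $\mathcal R(M)\subset\mathcal H(M[t])$ if and only if

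$$\sum_ig_i(U_i)\le t\,g_0(Y)$$

whenever (8) holds and $Y\pm U_i\in C$. By (10), both sides vanish if $g_0(Y)=0$. Otherwise we may scale to $g_0(Y)=1$. □

We record one family of tests. Suppose that $k\le N_1$, that $K$ contains the unit vectors $\pm e_1,\dots,\pm e_k$, and that $\sum_{i\le k}|y_i|\le B$ on $K$. Take $g_0=z_0$ and $Y=(1,0)$. Take $g_i=z_i/B$, $U_i=(0,e_i)$ for $i\le k$, and zero for the other indices. This gives

$$\rho(K)\ge k/B. \tag{11}$$

The next proposition removes the need for symmetry.

**Proposition 2** *Let $V$ be the span of $C$, let $g$ be a linear form that is positive on $C\setminus\{0\}$, and let $Y\in C$ satisfy $g(Y)=1$. Suppose that a linear map $\Phi:V\to V$ satisfies*

$$\Phi z\in C,\qquad g(z)Y-\Phi z\in C\qquad\text{for all }z\in C. \tag{12}$$

*Then every eigenvalue of $\Phi$ has real part at least $-1/2$, and $\mathrm{Trace}\,\Phi\ge(1-N_2)/2$.*

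**Proof** The sublevel sets of $g$ on $C$ are compact, so

$$\|z\|_*=\min\Big\{\sqrt{g(z_+)^2+g(z_-)^2}:\ z=z_+-z_-,\ z_\pm\in C\Big\}$$

is a norm on $V$. Take $z\ne0$ with an optimal decomposition, and write $a=g(z_+)$, $b=g(z_-)$. By (12), the vectors

$$P=\frac{(aY-\Phi z_+)+\Phi z_-}{a+b},\qquad Q=\frac{(bY-\Phi z_-)+\Phi z_+}{a+b}$$

belong to $C$. They satisfy $P+Q=Y$ and $bP-aQ=-\Phi z$. Thus, for $\theta>0$,

$$z-\theta\Phi z=(z_++\theta bP)-(z_-+\theta aQ).$$

With $\gamma=g(P)\in[0,1]$ we have $g(Q)=1-\gamma$, whence

$$\begin{aligned}\|z-\theta\Phi z\|_*^2&\le(a+\theta b\gamma)^2+(b+\theta a(1-\gamma))^2\\&\le(1+\theta^2)(a^2+b^2)+2\theta ab\\&\le(1+\theta+\theta^2)\|z\|_*^2.\end{aligned}$$

An operator norm dominates the spectral radius. So every complex eigenvalue $\lambda$ of $\Phi$ satisfies $|1-\theta\lambda|^2\le1+\theta+\theta^2$. Subtracting 1, dividing by $\theta$ and letting $\theta\to0$ gives $\mathrm{Re}\,\lambda\ge-1/2$.

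The map $\Phi$ preserves $C$, which is closed, pointed and has interior in $V$. By the Perron–Frobenius theorem for cones [6, Ch. 1], its spectral radius $r$ is an eigenvalue. There are at most $N_2$ other eigenvalues, counted with multiplicity, and each has real part at least $-\min\{r,1/2\}$. Hence

$$\mathrm{Trace}\,\Phi\ge r-N_2\min\{r,\tfrac12\}\ge(1-N_2)\min\{r,\tfrac12\}\ge\frac{1-N_2}{2}.\qquad\square$$

We can now prove our first main result.

**Theorem 1** *For every LMI (3) whose feasible set $K$ is compact and has more than one point,*

$$\rho(K)\le\min\{N_1,N_2\}.$$

*For all $N_1,N_2$, equality holds for $K=\{y:\sum_j|y_j|\le1\}$.*

**Proof** Consider a test of value $\tau$. By (10), each $g_i(U_i)$ is at most 1, so $\tau\le N_1$.

To prove $\tau\le N_2$, we may assume that $g_0$ is positive on $C\setminus\{0\}$. Indeed, replacing $g_0$ by $g_0+\epsilon z_0$ and rescaling the forms changes the value by a factor that tends to 1 as $\epsilon\to0$. The vectors $Y,U_i$ lie in $V$, so we can define on $V$

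$$\Phi z=\frac12\Big(g_0(z)Y-\sum_ig_i(z)U_i\Big).$$

For $z\in C$, (8) and (9) show that

$$g_0(z)Y\pm\sum_ig_i(z)U_i=\Big(g_0(z)-\sum_i|g_i(z)|\Big)Y+\sum_i|g_i(z)|\big(Y\pm\mathrm{sign}(g_i(z))U_i\big)$$

belongs to $C$. This is (12) with $g=g_0$. Since $\mathrm{Trace}\,\Phi=(1-\tau)/2$, Proposition 2 gives $\tau\le N_2$.

The equality case, which is the example of [7, 11], follows from (11) with $k=\min\{N_1,N_2\}$ and $B=1$. □

These proofs use only that $C$ is the cone over a compact convex set. They therefore also give the following statement.

**Corollary 1** *Let $C$ be any closed pointed convex cone spanning a space $V$ of finite dimension at least 2. Suppose $Y\pm U_i\in C$ for $i=1,\dots,n$, and put $t=\min\{n,\dim V-1\}$. Then there are vectors $z_\sigma\in C$, $\sigma\in\{-1,1\}^n$, with*

$$Y=\sum_\sigma z_\sigma,\qquad U_i/t=\sum_\sigma\sigma_iz_\sigma .$$

Take for $C$ the cone generated by the effects of a general probabilistic theory, and for $Y$ the unit effect. The corollary then says that any $n$ two-outcome measurements have compatibility degree at least $1/\min\{n,\dim V-1\}$. This value is attained by the hypercubic theories [7]. It answers the question raised there: the general bound $1/\min\{n,\dim V\}$ is not tight when $n\ge\dim V$.

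## 3 Dilation factor and LMI size

The extremal set in Theorem 1 has $2^{N_2}$ facets, so one may expect smaller LMIs to behave better. For $m\ge2$, let $\rho^*(N_1,N_2,m)$ be the supremum of $\rho(K)$ over LMIs of size at most $m$, in at most $N_2$ variables, whose feasible set is compact and has more than one point.

Below, $\|\cdot\|$ is the spectral norm and $\log$ is the natural logarithm. We use the following result. The square case is due to Akbas and Sra [1], and the general case to Kathuria [12, Th. 1.1]; see also [4, Th. 1].

**Matrix Spencer theorem** *There is an absolute constant $\kappa$ such that, for any real symmetric $m\times m$ matrices $A_1,\dots,A_s$ with $\|A_j\|\le1$, there are signs $\epsilon_j=\pm1$ with*

$$\Big\|\sum_j\epsilon_jA_j\Big\|\le\kappa\sqrt{s\log(2+m/s)}. \tag{13}$$

### Upper bound

We first pass from signs to eigenvalues. The rounding step in the proof is due to Lovász, Spencer and Vesztergombi [14]. For its use in volume estimates, see [3].

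**Proposition 3** *Let $T$ be a real $n\times n$ matrix with columns $T_j$ and eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $1\le s\le n$ and $\Delta>0$. If every set $J$ of at most $s$ columns admits signs with $\|\sum_{j\in J}\epsilon_jT_j\|_1\le\Delta$, then*

$$|\lambda_s|\le\pi e\Delta/s .$$

**Proof** Let $B$ be an $n\times s$ matrix formed by $s$ columns of $T$, and let $S$ be the sum of the absolute values of its $s\times s$ minors. We claim that

$$S\le(\pi e\Delta/s)^s. \tag{14}$$

We may assume that $B$ has rank $s$. Then $E=\{u:\|Bu\|_1\le1\}$ is a symmetric convex body in $R^s$. Its polar is the zonotope $\sum_i[-b_i,b_i]$ generated by the rows of $B$, which has volume $2^sS$ [15].

Let $u\in2^{-l}\mathbb Z^s$ with $l\ge1$. Apply the hypothesis to the set $J$ of coordinates where $2^lu_j$ is odd. Subtracting $2^{-l}\sum_{j\in J}\epsilon_je_j$, a vector of $2^{-l}\Delta E$, moves $u$ into $2^{-(l-1)}\mathbb Z^s$. Repeating this step shows that $u\in\mathbb Z^s+\Delta E$.

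The set $\mathbb Z^s+\Delta E$ is closed and contains all dyadic points, so it is all of $R^s$. Thus $\mathrm{vol}(\Delta E)\ge1$. The Blaschke–Santaló inequality [15] now gives

$$\Delta^{-s}2^sS\le\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)\le\Big(\frac{\pi^{s/2}}{\Gamma(1+s/2)}\Big)^2\le\Big(\frac{2\pi e}{s}\Big)^s,$$

which proves (14).

The compound matrix of all $s\times s$ minors of $T$ has $\lambda_1\cdots\lambda_s$ as an eigenvalue, and (14) bounds each of its absolute column sums. Hence

$$|\lambda_s|^s\le|\lambda_1\cdots\lambda_s|\le(\pi e\Delta/s)^s.\qquad\square$$

### Lower bound

We need two families of LMIs. The first is a matrix version of the familiar Hadamard example (compare [8]). The second uses a standard Kashin-type embedding; related random polytopes are studied in [9].

**Proposition 4** *(i) If $\mu$ is a power of 2 and $1\le k\le\min\{N_1,\mu^2\}$, there is an LMI of size $2\mu$ in $k$ variables with $K$ compact and $\rho(K)\ge\sqrt k$.*

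*(ii) If $a,b$ are positive integers with $ab\le N_1$, there is a diagonal LMI of size $64a2^b$ in $ab$ variables with $K$ compact and $\rho(K)\ge b\sqrt a/4$.*

**Proof** (i) Let $D_1,\dots,D_\mu$ be the diagonal matrices formed from the rows of a Hadamard matrix, and let $\Pi$ be the cyclic shift. The $\mu^2$ matrices $D_j\Pi^l$, $1\le j,l\le\mu$, are orthogonal matrices, and they are pairwise orthogonal for the trace inner product. Choose $k$ of them, $Q_1,\dots,Q_k$, and consider the LMI

$$\begin{bmatrix}I&P(y)\\P(y)'&I\end{bmatrix}\ge0,\qquad P(y)=\sum_iy_iQ_i .$$

Its feasible set contains each $\pm e_i$. On this set $\|y\|_2^2=\mathrm{Trace}(P(y)'P(y))/\mu\le1$, so $\|y\|_1\le\sqrt k$. Now apply (11).

(ii) Put $N=64a$, and let $v_1,\dots,v_N$ be independent and uniform on $\{-1,1\}^a$. For a unit vector $u$, the second moment of $\langle v_l,u\rangle$ is 1 and the fourth is at most 3. Hölder's inequality gives $\mathbb E|\langle v_l,u\rangle|\ge1/\sqrt3$.

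By symmetrization and the contraction principle [13], with independent random signs $\epsilon_l$,

$$\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\langle v_1,u\rangle|-\frac1N\sum_l|\langle v_l,u\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_l\epsilon_lv_l\Big\|_2\le2\sqrt{\frac aN}=\frac14 .$$

Since $1/\sqrt3>1/2$, we can fix the $v_l$ so that

$$\frac1N\sum_l|\langle v_l,u\rangle|\ge\frac14\|u\|_2\quad\text{for all }u\in R^a. \tag{15}$$

Write $y=(y^1,\dots,y^b)$ with $y^j\in R^a$, and define $K$ by the $N2^b$ inequalities

$$\sum_{j=1}^b\sigma_j\langle v_l,y^j\rangle\le1,\qquad l=1,\dots,N,\quad\sigma\in\{-1,1\}^b.$$

This set contains all signed unit vectors. By (15), its points satisfy

$$\|y\|_1\le\sqrt a\sum_j\|y^j\|_2\le\frac{4\sqrt a}{N}\sum_l\sum_j|\langle v_l,y^j\rangle|\le4\sqrt a .$$

Then (11) gives $\rho(K)\ge ab/(4\sqrt a)$. □

These two propositions determine the worst case for all values of the three parameters.

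**Theorem 2** *Let $N_1,N_2\ge1$ and $m\ge2$, and set*

$$k=\min\{N_1,N_2,m^2\},\qquad\varphi=\min\Big\{k,\ \sqrt{k\log(2+m/k)}\Big\}.$$

*Then $\varphi/17\le\rho^*(N_1,N_2,m)\le\kappa_1\varphi$, where $\kappa_1=\max\{1,8\pi e\kappa\}$.*

**Proof** Take an admissible LMI. Theorem 1 and (7), applied with its actual number of variables, give $\rho(K)\le k$.

Given a test of value $\tau$, form the $N_1\times N_1$ matrix $T=[g_i(U_j)]$. Its trace is $\tau$. Its rank is at most $\min\{N_1,\dim V\}$, which is at most $2k$ by (7).

Since $-L(Y)\le L(U_j)\le L(Y)$, each $L(U_j)$ vanishes on the kernel of $L(Y)$. On the range of $L(Y)$ put

$$A_j=L(Y)^{-1/2}L(U_j)L(Y)^{-1/2}.$$

These are symmetric matrices of size at most $m$ and norm at most 1. If $\|\sum_ju_jA_j\|\le1$, then $Y\pm\sum_ju_jU_j\in C$, and (10) gives $\|Tu\|_1\le1$. By homogeneity,

$$\|Tu\|_1\le\Big\|\sum_ju_jA_j\Big\|\quad\text{for all }u .$$

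The right side of (13) increases with $s$. Proposition 3 therefore applies with this value of $\Delta$ and yields

$$|\lambda_s(T)|\le\pi e\kappa\sqrt{\log(2+m/s)/s}.$$

For $s\le2k$ we have $2+m/s\le(2k/s)(2+m/k)$. Using $\log(2+m/k)\ge\log2$, we get

$$\frac{\log(2+m/s)}{\log(2+m/k)}\le1+\log_2\frac{2k}s\le2\sqrt{\frac{2k}s}.$$

Summing over the nonzero eigenvalues gives

$$\tau\le\pi e\kappa\sqrt{2\log(2+m/k)}\,(2k)^{1/4}\sum_{s=1}^{2k}s^{-3/4}\le8\pi e\kappa\sqrt{k\log(2+m/k)}.$$

By Proposition 1, this proves the upper bound.

For the lower bound, suppose first that $m<128k$. Let $\mu$ be the largest power of 2 with $2\mu\le m$. Then $\mu>m/4$, so $\min\{k,\mu^2\}\ge k/16$. Proposition 4(i) gives $\rho^*\ge\sqrt k/4$. This suffices because $\varphi\le\sqrt{k\log130}$.

If $m\ge128k$, put

$$b_0=\Big\lfloor\log_2\frac m{64k}\Big\rfloor\ge1,\qquad b=\min\{k,b_0\},\qquad a=\lfloor k/b\rfloor\ge\frac k{2b}.$$

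Then $ab\le k$ and $64a2^b\le m$, so Proposition 4(ii) gives $\rho^*\ge\sqrt{kb/32}$. Also $\log(2+m/k)\le b_0+8\le9b_0$, whence $\varphi^2\le9kb$. Since $3\sqrt{32}<17$, the result follows. □

Writing $r$ for the nonconvex rank, Theorem 2 describes four regimes.

| size of the LMI | order of the worst dilation factor |
|---|---|
| $m\le\sqrt r$ | $m$ |
| $\sqrt r\le m\le r$ | $\sqrt r$ |
| $r\le m\le2^r$ | $\sqrt{r\log(2m/r)}$ |
| $m\ge2^r$ | $r$ |

## 4 Remarks on the number of boxes

Let $\Omega$ be the set of $(x,y,W)$ satisfying (2) with $w_{ij}$ in place of $x_iy_j$. Call a box $M$ *discarded* if $\mathcal R(M)\cap\Omega=\emptyset$. This also covers deletion by the criterion $\beta(M)\ge\gamma$, since the inequality $\langle c,x\rangle+\langle d,y\rangle<\gamma$ can be appended to (2) as a diagonal block.

Consider the BMIs for which $\mathcal H(M_0[2])\cap\Omega=\emptyset$. For them, the convex hull proves infeasibility without branching, even on the doubled box. For each such BMI, take the least number of discarded sub-boxes of $M_0$ that cover $M_0$. Let $\mathcal N(K)$ be the largest of these numbers.

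**Theorem 3** *For every LMI (3) whose feasible set $K$ is compact and has more than one point,*

$$\big(\rho(K)/6\big)^{N_1}\le\mathcal N(K)\le\lceil\rho(K)\rceil^{N_1}.$$

*The lower bound already holds for scalar BMIs.*

**Proof** After an affine change of each $x_i$, we may assume $M_0=[-1,1]^{N_1}$. Divide each edge into $\lceil\rho(K)\rceil$ equal parts. Every resulting cell $M$ satisfies

$$\mathcal R(M)\subset\mathcal H(M[\rho(K)])\subset\mathcal H(M_0[2]),$$

so it is discarded. This proves the upper bound.

Now take a test of value $\tau>0$. Changing the signs of some $U_i$, which can only increase the value, we may assume that all $\tau_i=g_i(U_i)$ are nonnegative. We first make these numbers equal.

Put $\alpha=\tau/(2N_1)$. Replace each pair $(g_i,U_i)$ by $\lfloor\tau_i/\alpha\rfloor$ copies of $(\alpha g_i/\tau_i,\,U_i)$, dropping it if $\tau_i<\alpha$. This preserves (8) and produces at least $\tau/\alpha-N_1=N_1$ pairs. Keeping $N_1$ of them gives a test with $g_i(U_i)=\alpha$ for all $i$. By scaling the vectors and the forms inversely, we may also assume that $Y$ has first coordinate 1.

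Consider the scalar BMI

$$2g_0(1,y)+\sum_ix_ig_i(1,y)<0.$$

By (8), its left side is nonnegative on $M_0[2]\times K$, so $\mathcal H(M_0[2])\cap\Omega=\emptyset$.

Let $M\subset M_0$ have center $x^0$ and half-widths $h_i$. The point given by $Y$ and $X_i=x_i^0Y-h_iU_i$ lies in $\mathcal R(M)$. There the linearized left side equals

$$2+\sum_ix_i^0g_i(Y)-\alpha\sum_ih_i\le3-\alpha\sum_ih_i .$$

If $M$ is discarded, it follows that $\sum_ih_i\le6N_1/\tau$. By the arithmetic-geometric mean inequality,

$$\frac{\mathrm{vol}(M)}{\mathrm{vol}(M_0)}=\prod_ih_i\le(6/\tau)^{N_1}.$$

Hence $\mathcal N(K)\ge(\tau/6)^{N_1}$. Proposition 1 completes the proof. □

The lower bound applies to every rectangular subdivision rule, as long as boxes are discarded through (5) alone. It is informative when $\rho(K)>6$. When $\rho(K)>12$, the number of boxes exceeds the $2^{N_1}$ copies of (3) that describe the convex hull.

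## 5 Examples

### 5.1 Piecewise quadratic Lyapunov functions

In the stability problem of [16, Section 5.1] we have $N_1=2$. With non-strict inequalities, the LMI constraints define $K=K_1\times K_2$, where

$$K_i=\{P:\ A_i'P+PA_i\le0,\ 0\le P\le I\}$$

and $A_1,A_2$ are Hurwitz.

Choose an affine function $s_i$ with range $[-1,1]$ on $K_i$, taking the values $\pm1$ at points $\bar P_i\pm D_i$ of $K_i$. Regard $s_1,s_2$ as linear forms on $C$, and set

$$g_0=z_0,\qquad g_1=\frac{s_1+s_2}2,\qquad g_2=\frac{s_1-s_2}2,$$

$$Y=(1,\bar P_1,\bar P_2),\qquad U_1=(0,D_1,D_2),\qquad U_2=(0,D_1,-D_2).$$

Since $|g_1|+|g_2|=\max\{|s_1|,|s_2|\}$, this is a test, and its value is 2. Thus $\rho(K)=2$. These constraints attain the bound of Theorem 1 in every state dimension.

### 5.2 Norm-bounded matrix variables

The design examples of [16] use trust regions $\|P-P_0\|\le\nu$. For an unstructured $\mu\times\mu$ matrix $P$, as in [16, Corollary 1], this is an LMI of size $m=2\mu$ in $\mu^2$ variables.

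Normalize to $P_0=0$ and $\nu=1$. Take a leading block of $P$ whose order is a power of 2 greater than $\mu/2$. This block has norm at most 1, so the test of Proposition 4(i) applies to it and gives

$$\rho(K)\ge\min\{\sqrt{N_1},\ \mu/2\}.$$

For $N_1\ge\mu$, Theorem 2 shows that no LMI of size $2\mu$ with compact feasible set is worse by more than a constant factor. For $N_1\ge\mu^2/4$ we get $\rho(K)\ge m/4$, in contrast with the matrix cube bound $\pi\sqrt m/2$. For $N_1\le\mu^2/4$, Theorem 3 gives scalar BMIs that require at least $(\sqrt{N_1}/6)^{N_1}$ boxes.

## 6 Concluding remarks

In [16] the nonconvex rank is the dimension of the branching space. For compact LMI constraints, it is also the exact worst-case dilation between the relaxation (5) and the convex hull of the coupling terms. When the size of the LMI is at most proportional to the rank, the loss is at most of the order of the square root of the rank. For a fixed rank, the box count of Theorem 3 is bounded independently of $N_2$ and $m$, which supports the use of (5) in the setting for which it was designed. As the rank grows, that count can grow faster than any exponential.
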